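# Automatic Differentiation of Optimization Algorithms with Adaptively Chosen Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehmood and Ochs proved that automatic differentiation of a time-varying iteration converges linearly when all late updates are contractions. Line searches violate this hypothesis, because they can keep accepting long steps. We replace contraction by a sharp bound in terms of the smoothness of the updates and the entropy of the algorithm's choices. We apply the bound to gradient descent with Armijo backtracking, and to proximal gradient descent and restarted FISTA with backtracking on a class of partly smooth problems that includes the lasso. For all but countably many trial step sizes, however large, and almost every regular parameter, the derivative error exceeds the iterate error by at most a subexponential factor. The class is defined by a commutation condition that cannot be dropped: on an open set of strongly convex quadratic problems in the plane, the derivatives diverge exponentially.

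## 1 Introduction

Let $u\in\mathcal U$ be a parameter and $\Sigma$ a finite set of labels. We study the process

$$x^{(k+1)}(u):=\mathcal A_{k,\sigma_k(u)}\big(x^{(k)}(u),u\big),\tag{$\mathcal R$}$$

where the algorithm chooses the label $\sigma_k(u)\in\Sigma$ as it runs. For example, the label may be the step size accepted by a line search. The process computes a solution $\psi(u)$, and gradient-based bilevel optimization requires its derivative $D\psi(u)$.

Automatic differentiation (AD) differentiates the branch of the program that was executed. Starting from $J^{(0)}:=Dx^{(0)}(u)$, it returns

$$J^{(k+1)}:=D_x\mathcal A_{k,\sigma_k}(x^{(k)},u)\,J^{(k)}+D_u\mathcal A_{k,\sigma_k}(x^{(k)},u).\tag{$\mathcal{DR}$}$$

Wherever the first $k$ labels are locally constant, $J^{(k)}=Dx^{(k)}(u)$. We ask whether $J^{(k)}$ approaches $D\psi(u)$ as fast as $x^{(k)}$ approaches $\psi(u)$.

### 1.1 Convergence of Automatic Differentiation

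Gilbert [9] treated a single update whose Jacobian has spectral radius below one. Beck [3] allowed convergent sequences of updates, and Griewank et al. [11] allowed varying preconditioners under a contractivity condition. Bolte, Pauwels and Vaiter [5] covered non-smooth contractions and showed that the derivatives of the Heavy-ball method can diverge.

More recent work concerns stochastic gradient descent [12], inertial methods with convergent update Jacobians [10], and the transient behaviour of AD for contractions [17]. For quadratic objectives, there are estimates for prescribed step sequences [21] and for steepest descent [15].

### 1.2 Adaptively Chosen Updates

The closest result is due to Mehmood and Ochs [18, Theorems 5 and 7]. Their updates $\mathcal A_k$ need not converge, but must satisfy

$$\rho:=\limsup_{k\to\infty}\|D_x\mathcal A_k(\psi(u),u)\|<1.\tag{1}$$

If the iterates converge with rate $q$, they obtain the rate $\max(q,\rho+\delta)$ for AD, for each small $\delta>0$. For proximal gradient descent (PGD) with an $L$-Lipschitz gradient, this covers step sizes in a compact subset of $(0,2/L)$ [18, Theorem 16 and Remark 17(iii)].

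Line search is a motivating example of [18], yet it need not respect this restriction. In Example 12, Armijo backtracking on a quadratic takes infinitely many expanding steps for almost every parameter. The iterates converge because each step suits the current error. The derivative error may point in another direction, which the line search never examines.

### 1.3 Contributions

Let $m:=\dim\mathcal U\ge1$.

1. We remove (1). For $C^r$ updates, AD has rate at most $q\exp(h)(\Lambda/q)^{1/r}$ almost everywhere. Here $h$ is the entropy of the label sequences and $\Lambda\ge1$ bounds the expansion of the updates. We also bound the Hausdorff dimension of the exceptional sets (Theorem 1 and Corollary 2). Each of the two correction factors is attained.
2. We prove $\|J^{(k)}-D\psi\|\le\exp(o(k))\|x^{(k)}-\psi\|$ almost everywhere for backtracking PGD and restarted FISTA, provided that two Hessians on the active manifold commute (Theorem 8). The trial step is arbitrary outside a countable set, and the initial point is arbitrary. Smooth problems, the lasso and the elastic net satisfy the commutation condition.
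3. Without commutation, we show that AD of backtracking PGD can diverge on open sets of problems, trial steps and parameters. This happens for every backtracking factor and every sufficient decrease constant (Theorem 11).

Compared with [18], recovering the rate $q$ requires more smoothness and allows a null set of exceptional parameters. Section 4 shows that neither cost can be avoided in the general theorem.

### 1.4 Related Techniques in Smooth Dynamics

Our covering argument adapts Yomdin's subdivision method [24] to a shrinking tube around the graph of $\psi$. Burguet [6] used that method to bound Lyapunov exponents at Lebesgue-typical points of $C^\infty$ systems by entropy, and Theorem 1 follows the same principle. Theorem 4 is in the spirit of Buzzi's theorem that piecewise isometries have zero entropy [7]. It is also known that state-dependent switching can drive vectors to zero without driving the matrix products to zero [22]. Theorem 11 finds this behaviour in a standard line search.

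### 1.5 Notation

The spaces $\mathcal X$ and $\mathcal U$ are Euclidean, and $\dim_H$ is Hausdorff dimension. We put $e^{(k)}:=x^{(k)}-\psi(u)$, $\log0:=-\infty$ and $1/\infty:=0$. Manifolds are embedded, and $\nabla^2_{\mathcal M}$ is the Riemannian Hessian in $x$. Partial smoothness is meant in the sense of Lewis [13]. Finally,

$$P_{\alpha g}(w,u):=\operatorname*{argmin}_z\ \alpha g(z,u)+\tfrac12\|z-w\|^2 .$$

## 2 Differentiation of Branching Algorithms

### 2.1 Problem Setting

Let $r\in\{2,3,\dots,\infty\}$, let $U\subset\mathcal U$ be open, and let $\emptyset\ne E\subset U$. Given $\psi\colon U\to\mathcal X$ and $\rho_0>0$, put
$$V:=\{(x,u):u\in U,\ \|x-\psi(u)\|<\rho_0\}.$$

**Assumption 2.1.**

(i) The maps $x^{(0)},\psi\colon U\to\mathcal X$ and $\mathcal A_{k,s}\colon V\to\mathcal X$ are $C^r$. For each finite order between $1$ and $r$, the derivatives of $\psi$ and $\mathcal A_{k,s}$ are bounded, uniformly in $k$ and $s$.

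(ii) $\mathcal A_{k,s}(\psi(u),u)=\psi(u)$ for all $k$, $s$ and $u\in U$.

(iii) For $u\in E$, all points $(x^{(k)}(u),u)$ lie in $V$, and $x^{(k)}(u)\to\psi(u)$.

The labels may be arbitrary functions of $u$. Their *entropy* on $E$ is

$$h:=\limsup_{k\to\infty}\frac1k\log\#\mathcal W_k,\qquad \mathcal W_k:=\{(\sigma_0(u),\dots,\sigma_{k-1}(u)):u\in E\}.$$

By (i), there are $\Gamma,\Lambda\ge1$ such that

$$\|D_x\mathcal A_{k+n-1,s_{n-1}}(\psi(u),u)\cdots D_x\mathcal A_{k,s_0}(\psi(u),u)\|\le\Gamma\Lambda^n\tag{2}$$

for all $k$, $n$, $u$ and all labels. We fix any such pair.

### 2.2 Implicit Differentiation

Differentiating Assumption 2.1(ii) gives

$$D\psi(u)=D_x\mathcal A_{k,s}(\psi(u),u)\,D\psi(u)+D_u\mathcal A_{k,s}(\psi(u),u).\tag{3}$$

Thus $D\psi(u)$ plays the role of the common fixed point $X_*$ in [18]. We do not require $I-D_x\mathcal A_{k,s}$ to be invertible.

### 2.3 Automatic Differentiation

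For $\mu\in(0,1)$, we compare the derivative error with the envelope

$$\omega_0:=\max(1,\|e^{(0)}\|),\qquad\omega_{k+1}:=\max\big(\mu\omega_k,\|e^{(k+1)}\|\big).$$

**Theorem 1.** *Let Assumption 2.1 hold, let $\mu\in(0,1)$, and put $\chi:=h+\frac1r\log(\Lambda/\mu)$. Then, for every $t>0$,*

$$\dim_H\Big\{u\in E:\ \limsup_{k\to\infty}\frac1k\log\frac{\|J^{(k)}(u)-D\psi(u)\|}{\omega_k(u)}>t\Big\}\le m-1+\frac\chi t .\tag{4}$$

*Proof.* See Appendix B.1. ∎

**Corollary 2.** *Suppose also that $\limsup_k\|e^{(k)}\|^{1/k}\le q$ on $E$, where $q\in(0,1)$. Then, for almost every $u\in E$,*

$$\limsup_{k\to\infty}\|J^{(k)}(u)-D\psi(u)\|^{1/k}\le q\,\exp(h)\,(\Lambda/q)^{1/r}.\tag{5}$$

*Proof.* Take $\mu=q$, so that $\omega_k^{1/k}\to q$. The set in (4) is null for each $t>\chi$. Let $t$ decrease to $\chi$ along a sequence. ∎

**Remark 3.** If $\|e^{(k+1)}\|\ge2\mu\|e^{(k)}\|>0$ for all $k$, then $\omega_k=\|e^{(k)}\|$ for large $k$. In that case, Theorem 1 compares the two errors at the same iteration.

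### 2.4 Branching with Small Entropy

To use Theorem 1, we need to bound $h$. Suppose that Assumption 2.1(i) and (ii) hold with $\mathcal A_{k,s}=\mathcal A_s$, and that $\psi$ and all $\mathcal A_s$ take values in a $C^1$ manifold $\mathcal M$. Fix $u^*\in U$ and put $x^*:=\psi(u^*)$. Let $T_{x^*}\mathcal M=T_1\oplus\dots\oplus T_d$ be an orthogonal decomposition, with orthogonal projections $\Pi_i$.

**Assumption 2.2.**

(i) $D_x\mathcal A_s(x^*,u^*)$ acts on $T_i$ as a scalar $b_{s,i}$.

(ii) A fixed rule determines $\sigma_k$ from $\sigma_{k-1}$ and the signs of finitely many tests $\phi_l(x^{(k)},u)$, where $\sigma_{-1}\in\Sigma$ is arbitrary. As $(x,u)\to(x^*,u^*)$ with $x\in\mathcal M$,
$$\phi_l(x,u)=\sum_{i=1}^da_{l,i}\|\Pi_i(x-\psi(u))\|^2+o(\|x-\psi(u)\|^2).$$

(iii) All $a_{l,i}$ and $b_{s,i}$ are non-zero. For each $\nu\in\mathbb N_0^\Sigma\setminus\{0\}$, the numbers $\rho_i(\nu):=\prod_sb_{s,i}^{2\nu_s}$, $1\le i\le d$, are distinct.

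**Theorem 4.** *Let Assumption 2.2 hold and let $\eta>0$. There are a neighbourhood $W\subset V$ of $(x^*,u^*)$ and $\mu\in(0,1)$, independent of the initial map, with the following property. Suppose that every $u\in E$ satisfies $x^{(0)}(u)\in\mathcal M\setminus\{\psi(u)\}$ and $(x^{(k)}(u),u)\in W$ for all $k$. Then $h\le\eta$, and $\|e^{(k+1)}\|\ge2\mu\|e^{(k)}\|$ on $E$ for all $k$.*

*Proof.* See Appendix B.2. ∎

## 3 Differentiation of Proximal Gradient-type Methods with Line Search

### 3.1 Problem Setting

We consider $\min_xF(x,u)$ with $F:=f+g$, where $u$ ranges over an open set $\Omega\subset\mathcal U$.

**Assumption 3.1 (Convex Objective).** The function $f$ is $C^\infty$ on $\mathcal X\times\Omega$. For each $u$, $f(\cdot,u)$ is convex with an $L$-Lipschitz gradient, and $g(\cdot,u)$ is proper, lower semi-continuous and convex.

Far from the solution, the proximal map may be non-differentiable. We therefore specify what AD returns for it.

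**Assumption 3.2 (Implementation).** For each $\alpha>0$, every evaluation of $P_{\alpha g}$ is performed by one of countably many $C^\infty$ maps on open subsets of $\mathcal X\times\Omega$, and AD returns the derivative of that map. On open sets where $P_{\alpha g}$ is smooth, this is its true derivative.

We call $u^*$ *regular* if there are a point $x^*$ and a $C^\infty$ manifold $\mathcal M\ni x^*$ with two properties. First, near $(x^*,u^*)$, the function $g$ is partly smooth relative to $\mathcal M\times\Omega$, and its restriction to this manifold is $C^\infty$. Second,

$$0\in\operatorname{ri}\partial_xF(x^*,u^*),\qquad\nabla^2_{\mathcal M}F(x^*,u^*)\succ0.$$

These two conditions are (ND) and (RPD-i) of [18]. Let $\Pi$ be the orthogonal projection onto $T:=T_{x^*}\mathcal M$, and put

$$H:=\Pi\nabla_x^2f(x^*,u^*)|_T,\qquad G:=\nabla^2_{\mathcal M}F(x^*,u^*)-H.$$

A regular parameter is *commuting* if $HG=GH$.

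**Remark 5.**

(i) Every regular parameter is commuting when $g=0$. The same holds when $g=\lambda_1(u)p(x)+\frac12\lambda_2(u)\|x\|^2$, with $p$ polyhedral convex and with smooth weights $\lambda_1>0$, $\lambda_2\ge0$. Indeed, $\mathcal M$ is then affine and $G=\lambda_2I$. This includes $\ell_1$ regularization, the elastic net and polyhedral constraints.

(ii) The usual formulas for soft thresholding and for projection onto a box satisfy Assumption 3.2.

### 3.2 Implicit Function Theorem

The next lemma collects known consequences of partial smoothness [13, 14, 19].

**Lemma 6.** *The regular parameters form an open set, on which the minimizer $\psi(u)$ is unique and $C^\infty$. Let $u^*$ be regular and $\alpha>0$. Then $G\succeq0$, and $\psi(u)\in\mathcal M$ near $u^*$. Put $w^*:=x^*-\alpha\nabla_xf(x^*,u^*)$. Near $(w^*,u^*)$, the map $P_{\alpha g}$ is $C^\infty$ with values in $\mathcal M$, and*
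$$D_wP_{\alpha g}(w^*,u^*)=(I+\alpha G)^{-1}\Pi.$$

*Proof.* See Appendix C.1. ∎

In particular, $T$, $H$ and $G$ do not depend on the choice of $\mathcal M$. The PGD map $\mathcal T_\alpha(x,u):=P_{\alpha g}(x-\alpha\nabla_xf(x,u),u)$ satisfies

$$D_x\mathcal T_\alpha(x^*,u^*)|_T=(I+\alpha G)^{-1}(I-\alpha H).\tag{6}$$

### 3.3 The Backtracking Proximal Gradient Algorithm

**Algorithm 1.**

- **Parameters:** $\bar\alpha>0$; $\gamma,c\in(0,1)$; an integer $R\ge1$; $\beta_0,\dots,\beta_{R-1}\in[0,1]$; and a map $\tau\colon\mathbb N_0\to\mathbb N_0$ with $\tau(j)\le j$. Write $\alpha_j:=\bar\alpha\gamma^j$.
- **Initialization:** a $C^\infty$ map $x^{(0)}\colon\Omega\to\mathcal X$, and $j:=0$.
- **Update $k\ge0$:** Set $z_{-1}:=z_0:=x^{(k)}$. For $i=0,\dots,R-1$:
  1. Set $y_i:=z_i+\beta_i(z_i-z_{i-1})$.
  2. Find the least $j_i\ge\tau(j)$ for which $z_{i+1}:=\mathcal T_{\alpha_{j_i}}(y_i,u)$ satisfies
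  $$f(z_{i+1},u)\le f(y_i,u)+\langle\nabla_xf(y_i,u),z_{i+1}-y_i\rangle+\frac{1-c}{\alpha_{j_i}}\|z_{i+1}-y_i\|^2.\tag{7}$$
  3. If $i\ge1$ and $F(z_{i+1},u)>F(z_i,u)$, discard $z_{i+1}$ and leave the loop. Otherwise set $j:=j_i$.

  Let $x^{(k+1)}$ be the last point retained.

For $R=1$, this is PGD with backtracking. If also $g=0$ and $\tau\equiv0$, it is Armijo's method [1]. For $c=1/2$, (7) is the test of Beck and Teboulle [2]. With their momentum parameters and $R>1$, we obtain FISTA with a function-value restart [20] and a forced restart after $R$ steps.

The indices $j_i$ never exceed the least $j$ with $\alpha_jL\le2(1-c)$. The label $\sigma_k$ is the list of indices retained in update $k$, so it ranges over a finite set.

**Lemma 7 (Linear Convergence).** *Under Assumption 3.1, the iterates of Algorithm 1 converge linearly to $\psi(u)$ at every regular $u$.*

*Proof.* See Appendix C.2. ∎

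### 3.4 Automatic Differentiation

At a commuting parameter, $(H,G)$ has joint eigenvalues $(\lambda,\kappa)$ with $\lambda,\kappa\ge0$ and $\lambda+\kappa>0$. For such a pair and a list $s=(j_0,\dots,j_{n-1})\in\mathbb N_0^n$ with $1\le n\le R$, define

$$\hat z_{-1}=\hat z_0=1,\qquad\hat y_i=\hat z_i+\beta_i(\hat z_i-\hat z_{i-1}),\qquad\hat z_{i+1}=\frac{1-\alpha_{j_i}\lambda}{1+\alpha_{j_i}\kappa}\,\hat y_i,$$

and

$$b_s:=\hat z_n,\qquad a_s:=\Big(\frac\lambda2-\frac{1-c}{\alpha_{j_{n-1}}}\Big)(\hat z_n-\hat y_{n-1})^2,\qquad a_s':=\frac{\lambda+\kappa}2(\hat z_n^2-\hat z_{n-1}^2).\tag{8}$$

The parameter is *non-resonant* if all these numbers are non-zero, and every non-empty finite product of factors $b_s^2$ takes different values at different joint eigenvalues.

**Theorem 8.** *Let Assumptions 3.1 and 3.2 hold, and fix all parameters of Algorithm 1 except $\bar\alpha$.*

*(i) For every $\bar\alpha>0$ and every initial map, there is a set $Z$ with $\dim_HZ\le m-1$ such that, for every commuting non-resonant $u\notin Z$ and every $\varepsilon>0$,*

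$$\|J^{(k)}(u)-D\psi(u)\|\le\exp(\varepsilon k)\,\|x^{(k)}(u)-\psi(u)\|\quad\text{for all large }k.\tag{9}$$

*In particular, the derivatives converge linearly, with a rate no worse than that of the iterates.*

*(ii) For all but countably many $\bar\alpha>0$, almost every commuting parameter is non-resonant.*

*Proof.* See Appendix C.3. ∎

For smooth strongly convex problems, every parameter is regular and commuting. This gives the following special case.

**Corollary 9.** *Let $f$ be $C^\infty$, and let each $f(\cdot,u)$ be strongly convex with an $L$-Lipschitz gradient. Fix $\gamma,c\in(0,1)$. For all but countably many $\bar\alpha>0$ and every initial point, gradient descent with Armijo backtracking satisfies (9) for almost every $u$.*

**Remark 10.** Theorem 8 needs neither a bound on the steps in terms of $L$ nor an initial point near the solution. It also dispenses with condition (RPD-ii) of [18], and with the convergence of the step sizes and momentum parameters that [18] assumes for FISTA.

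### 3.5 Divergence without Commutation

For positive definite $H,G\in\mathbb R^{2\times2}$ and $u\in\mathbb R^2$, consider

$$f(x,u)=\tfrac12\langle x-u,H(x-u)\rangle,\qquad g(x,u)=\tfrac12\langle x-u,G(x-u)\rangle.\tag{10}$$

Every parameter is regular, $\psi(u)=u$, and the iterates converge linearly.

**Theorem 11.** *Let $\gamma,c\in(0,1)$, $R=1$, $\tau(1)=0$ and $x^{(0)}=0$. There is a non-empty open set of triples $(H,G,\bar\alpha)$, with $H,G\succ0$, for each of which $\|J^{(k)}(u)\|$ grows exponentially for all $u$ in a non-empty open cone. Outside countably many lines in this cone, $J^{(k)}(u)$ is the classical derivative of $x^{(k)}$.*

*Proof.* See Appendix C.4. ∎

## 4 Examples

**Example 12 (Long steps and exceptional parameters).** Take $f$ from (10) with $H=\operatorname{diag}(1,10)$, and $g=0$. Run Armijo's method from $0$ with $\gamma=c=1/2$ and $\bar\alpha$ close to $1/2$. Only the steps $\alpha_0,\dots,\alpha_3$ occur, and the first two exceed $2/L=1/5$.

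Let $u_1\ne0$. The steps $\alpha_2$ and $\alpha_3$ shrink $|e_2/e_1|$ by fixed factors, and $\alpha_0$ is accepted whenever this ratio is small. Hence infinitely many steps exceed $2/L$, and (1) fails in every induced norm. Corollary 9 nevertheless applies.

If $u_2=0$, the step is always $\bar\alpha$, and $J^{(k)}=I-(I-\bar\alpha H)^k$ diverges. Since $H$ is constant, all parameters are non-resonant when $\bar\alpha$ avoids a countable set. Thus the dimension $m-1$ in Theorem 8 is attained.

**Example 13 (The entropy term is sharp).** Let $U=(0,1)$, $\psi=0$, $x^{(0)}=(1,u)$, and let $b\ge2$ be an integer. Put
$$\mathcal A_s(x):=q\,(x_1,\ bx_2-sx_1),\qquad\sigma_k:=\lfloor bx_2^{(k)}/x_1^{(k)}\rfloor .$$
The labels are the base-$b$ digits of $u$. We have $x^{(k)}=q^k(1,\ b^ku\bmod1)$ and $\|J^{(k)}\|=(qb)^k$. For $E=U$, we get $h=\log b$ and equality in (5) everywhere.

If $E$ consists of the numbers that use only $b'\ge2$ prescribed digits, then $h=\log b'$ and $\dim_HE=h/\log b$. So (4), with $\mu=q$, is attained as $t\uparrow\log b$.

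**Example 14 (The smoothness term is sharp).** We adapt the usual oscillating example for Yomdin's bound. Let $r<\infty$, $U=(0,1)$, $\mathcal X=\mathbb R\times\mathbb C$, $\psi=0$ and $x^{(0)}=(1,0)$. Choose integers $0=k_0<k_1<\cdots$ with $k_j/k_{j+1}\to0$, and put $\nu_j:=(\Lambda/q)^{(k_{j+1}-k_j)/r}$. With a single label, define

$$\mathcal A_k(y,z,u):=\begin{cases}\big(qy,\ y\,\nu_j^{-r}\exp(\mathrm i\nu_ju)\big)&\text{if }k=k_j,\\(qy,\ \Lambda z)&\text{otherwise.}\end{cases}$$

Then $y^{(k)}=q^k$ and $|z^{(k)}|\le q^k$, and Assumption 2.1 and (2) hold. At $k=k_{j+1}$, we have $\|J^{(k)}\|=\nu_jq^k/\Lambda$. Hence (5) is an equality for every $u$.

## 5 Conclusion

We bounded the rate of AD without contraction, using the smoothness of the updates and the entropy of their selection. For backtracking methods with commuting Hessians, the derivatives generically keep the rate of the iterates. Without commutation, they can diverge robustly. Our results do not decide the resonant cases, or the least smoothness under which Theorem 8 holds.

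## A Preliminaries

### A.1 Covering by Cubes

Cubes are closed, with edges parallel to fixed orthonormal axes in $\mathcal U$. The side length of $Q$ is $\ell(Q)$. For finite $r$ and an $\mathcal X$-valued map $y$ that is $C^r$ near $Q$, put

$$\|y\|_Q:=\max_{0\le j\le r}\ \ell(Q)^j\sup_Q\|D^jy\|.$$

This quantity does not increase on passing to a subcube.

We use Wongkew's theorem [23] in the following form. Let $Z$ be the zero set in $[0,1]^m$ of a non-zero polynomial of degree at most $n$. Then, for $\delta\le\sqrt m$, the $\delta$-neighbourhood of $Z$ has volume at most $C(m,n)\delta$. Consequently, $Z$ meets at most $C'(m,n)2^{j(m-1)}$ dyadic cubes of side $2^{-j}$.

**Lemma 15.** *Let $p\in(m-1,m)$. There are $C_0,C_1\ge2$, depending only on $p$, $r$ and the dimensions, with the following property. If $\|y\|_Q\le M\omega$ with $M\ge1$ and $\omega>0$, then $\{u\in Q:\|y(u)\|\le\omega\}$ is covered by countably many cubes $Q'\subset Q$ such that*

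$$\|y\|_{Q'}\le C_0\omega,\qquad\ell(Q')^r\le\ell(Q)^r/M,\qquad\sum_{Q'}\ell(Q')^p\le C_1M^{1/r}\ell(Q)^p.$$

*Proof.* We may assume $\omega=1$. Divide $Q$ into $n^m$ equal cubes $Q_1$, where $n:=\lceil M^{1/r}\rceil$. On each of them, $\ell(Q_1)^r\|D^ry\|\le1$. So the Taylor polynomial $P$ of $y$ of degree $r-1$ at the centre satisfies $\|y-P\|_{Q_1}\le m^{r/2}$. Put $b:=m^{r/2}+2$. Then $\|P\|<b$ on $S:=\{u\in Q_1:\|y(u)\|\le1\}$.

Take the maximal dyadic subcubes of $Q_1$ on which $\|P\|\le b$, and keep those that meet $S$. They cover $S$. On each such $Q'$, rescaling and the equivalence of norms on polynomials of bounded degree give $\|P\|_{Q'}\le Cb$. Hence $\|y\|_{Q'}\le C_0$.

If $Q'\ne Q_1$, its dyadic parent contains points with $\|P\|<b$ and points with $\|P\|>b$. The parent therefore meets the zero set of the non-zero polynomial $\|P\|^2-b^2$. So at most $C2^{j(m-1)}$ cubes of generation $j$ are kept. Since $p>m-1$, we obtain $\sum_{Q'\subset Q_1}\ell(Q')^p\le C\ell(Q_1)^p$. Summing over $Q_1$ gives the bound $Cn^{m-p}\ell(Q)^p\le2CM^{1/r}\ell(Q)^p$. ∎

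### A.2 Zeros of Exponential Sums

A *path* is a sequence $\nu^0,\nu^1,\dots$ in $\mathbb N_0^\Sigma$ whose increments are coordinate unit vectors.

**Lemma 16.** *Let $\rho_1,\dots,\rho_d$ be as in Assumption 2.2(iii). Let $z_n(N)$ be the maximum of $\#\{j<N:\Phi(\nu^j)=0\}$ over all paths and all sums $\Phi=\sum_ic_i\rho_i$ with at least one and at most $n$ non-zero coefficients. Then $z_n(N)=o(N)$.*

*Proof.* We have $z_1=0$. Let $n\ge2$, suppose that $\Phi$ has at least two terms, and pick $i_0$ with $c_{i_0}\neq0$. Fix an integer $B\ge1$.

At most $N/B$ pairs of consecutive zeros $j<j'$ have $j'-j>B$. For every other pair, $\xi:=\nu^{j'}-\nu^j$ is one of at most $(B+1)^{|\Sigma|}$ non-zero vectors, and $\nu^j$ is a zero of

$$\Phi(\cdot+\xi)-\rho_{i_0}(\xi)\Phi=\sum_{i\ne i_0}c_i\big(\rho_i(\xi)-\rho_{i_0}(\xi)\big)\rho_i .$$

This sum has exactly one term fewer than $\Phi$. Hence

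$$z_n(N)\le1+N/B+(B+1)^{|\Sigma|}z_{n-1}(N).$$

By induction, $\limsup_Nz_n(N)/N\le1/B$, and $B$ is arbitrary. ∎

### A.3 Partly Smooth Functions

We use [13, Theorem 5.7] in the following form; compare [18, Theorem 10]. Let $\Phi(z,\theta)$ be convex in $z$ and partly smooth near $(z^*,\theta^*)$ relative to $\mathcal M\times\Theta$, with $\Theta$ open. Suppose that $0\in\operatorname{ri}\partial_z\Phi$ and $\nabla_{\mathcal M}^2\Phi\succ0$ at $(z^*,\theta^*)$. Then there is a $C^1$ map $\theta\mapsto z(\theta)\in\mathcal M$ near $\theta^*$, with $z(\theta^*)=z^*$, along which both conditions hold.

By convexity, $z(\theta)$ is a global minimizer. If $\mathcal M$ and the restriction of $\Phi$ are $C^\infty$, the classical implicit function theorem for $\nabla_{\mathcal M}\Phi=0$ shows that $z$ is $C^\infty$. Adding a smooth function preserves partial smoothness [13].

## B Proofs of Section 2

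### B.1 Proof of Theorem 1

It suffices to treat finite $r$, since the case $r=\infty$ follows by letting $r\to\infty$. Let $L_0\ge1$ bound $\|D_x\mathcal A_{k,s}\|$ on $V$. Define the centred updates

$$\mathcal G_{k,s}(e,u):=\mathcal A_{k,s}(\psi(u)+e,u)-\psi(u).$$

For a word $w$ of labels, let $\mathcal G_{k,w}$ be their composition along $w$, starting at time $k$. Put $e_w(u):=\mathcal G_{0,w}(e^{(0)}(u),u)$, which is $C^r$ on its open domain. If $w$ consists of the first $k$ labels of $u\in E$, then

$$e_w(u)=e^{(k)}(u),\qquad De_w(u)=J^{(k)}(u)-D\psi(u).\tag{11}$$

**Lemma 17.** *For each $N$, there is $\varepsilon\in(0,1)$ with the following property. Let $Q\subset U$, $\|y\|_Q\le\omega\le\varepsilon$ and $\ell(Q)^r\le\varepsilon\omega$. Then, for all $k$ and all $w$ of length at most $N$, the map $u\mapsto\mathcal G_{k,w}(y(u),u)$ is defined near $Q$, and its $\|\cdot\|_Q$-norm is at most $2\Gamma\Lambda^N\omega$.*

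*Proof.* The map $\mathcal G:=\mathcal G_{k,w}$ is defined for $\|e\|<\rho_0L_0^{-N}$. Its derivatives of orders $1,\dots,r$ are bounded independently of $k$ and $w$, and $\mathcal G(0,\cdot)=0$. Write $Q=u_0+\ell[0,1]^m$ and put

$$\tilde{\mathcal G}(z,v):=\omega^{-1}\mathcal G(\omega z,u_0+\ell v),\qquad\|z\|\le1,\quad v\in[0,1]^m.$$

Then $D_z^aD_v^b\tilde{\mathcal G}=\omega^{a-1}\ell^bD_e^aD_u^b\mathcal G$. As $\varepsilon\to0$, all these derivatives with $1\le a+b\le r$ and $(a,b)\neq(1,0)$ tend to zero uniformly:

- For $a\ge2$, or for $a=1$ and $b\ge1$, the prefactor tends to zero.
- For $a=0$ and $b<r$, we have $D_u^b\mathcal G(e,u)=O(\|e\|)$, so the derivative is $O(\ell^b)$.
- For $a=0$ and $b=r$, the prefactor is at most $\varepsilon$.

By (2), both $\|D_z\tilde{\mathcal G}\|$ and $\|\tilde{\mathcal G}\|$ are at most $\Gamma\Lambda^N+o(1)$. The map $\tilde y(v):=y(u_0+\ell v)/\omega$ and its first $r$ derivatives are bounded by $1$. By the chain rule, the $j$-th derivative of $\tilde{\mathcal G}(\tilde y(v),v)$ is therefore $D_z\tilde{\mathcal G}\,D^j\tilde y+o(1)$ for $1\le j\le r$. The claim follows. ∎

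*Proof of Theorem 1.* Fix $p\in(m-1,m)$ and $N\ge1$. Take $C_0,C_1$ from Lemma 15 and $\varepsilon$ from Lemma 17, and put

$$M:=4C_0\Gamma(\Lambda/\mu)^N.$$

**Step 1: Records.** For $u\in E$, let $\hat\omega_j(u)$ be the least integer power of $2$ that is at least $\omega_{jN}(u)$. Then $\hat\omega_j\to0$. Since $\mu\le\omega_{k+1}/\omega_k\le L_0$,

$$\mu^N/2\le\hat\omega_{j+1}/\hat\omega_j\le2L_0^N.\tag{12}$$

This ratio therefore takes at most $C_2N$ values, with $C_2$ independent of $N$.

For each $u\in E$, choose $j_0$ such that $C_0\hat\omega_j\le\varepsilon$ for all $j\ge j_0$. Let $w_0$ be the word of its first $j_0N$ labels. Choose a cube $Q_0\subset U$ with rational vertices that contains $u$ and is so small that

$$\|e_{w_0}\|_{Q_0}\le C_0\hat\omega_{j_0},\qquad\ell(Q_0)^r\le\varepsilon\hat\omega_{j_0}.$$

There are countably many tuples $(j_0,w_0,\hat\omega_{j_0},Q_0)$. Fix one, and let $E'$ be the set of parameters assigned to it.

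For $j\ge j_0$, the *record* of $u\in E'$ at level $j$ consists of its first $jN$ labels and the values $\hat\omega_{j_0},\dots,\hat\omega_j$. There are at most $\#\mathcal W_{jN}\,(C_2N)^j$ records at level $j$.

**Step 2: Covers.** We claim that the parameters with a given record at level $j$, with word $w$, are covered by countably many cubes such that

$$\|e_w\|_Q\le C_0\hat\omega_j,\qquad\ell(Q)^r\le\varepsilon\hat\omega_j,\qquad\sum_Q\ell(Q)^p\le(C_1M^{1/r})^j.\tag{13}$$

At level $j_0$, take $Q_0$. Now consider a record at level $j+1$, with word $w'$, and a cube $Q$ in the cover of its predecessor. Lemma 17 with $\omega=C_0\hat\omega_j$, together with (12), gives

$$\|e_{w'}\|_Q\le2\Gamma\Lambda^NC_0\hat\omega_j\le M\hat\omega_{j+1}.$$

Parameters with the new record satisfy $\|e_{w'}(u)\|\le\hat\omega_{j+1}$. Applying Lemma 15 to each $Q$, with $\omega=\hat\omega_{j+1}$, yields a cover with the first and third properties in (13). The second holds because $M\ge2\mu^{-N}$, so that $\ell(Q')^r\le\varepsilon\hat\omega_j/M\le\varepsilon\hat\omega_{j+1}$.

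**Step 3: Large derivatives require small cubes.** Let $u\in E'$ and $jN\le k<(j+1)N$. Let $Q\ni u$ belong to the cover of its record at level $j$. By (11) and Lemma 17,

$$\|J^{(k)}(u)-D\psi(u)\|\le\frac{2\Gamma\Lambda^NC_0\hat\omega_j}{\ell(Q)}\le\frac{M\omega_k(u)}{\ell(Q)}.$$

Thus, if $u$ belongs to the set in (4), then for infinitely many $j$ it lies in a level-$j$ cube with $\ell(Q)\le M\exp(-tjN)$. For $p'>p$, the sum of $\ell(Q)^{p'}$ over all such cubes at level $j$ is at most

$$M^{p'-p}\exp\big(-(p'-p)tjN\big)\,\#\mathcal W_{jN}\,(C_1C_2NM^{1/r})^j.$$

This is summable in $j$ if

$$(p'-p)t>\chi+\frac1N\log\big(C_1C_2N(4C_0\Gamma)^{1/r}\big).$$

In that case, the exceptional part of $E'$ has zero $p'$-dimensional Hausdorff measure. The condition does not depend on $E'$, so the same holds for the whole set in (4). Letting $N\to\infty$ and then $p\downarrow m-1$ finishes the proof. ∎

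### B.2 Proof of Theorem 4

If $\mathcal M$ has dimension zero, the statement is vacuous for small $W$. Otherwise, let $(x,u)\to(x^*,u^*)$ with $x\in\mathcal M$, and put $e:=x-\psi(u)$. Both $x$ and $\psi(u)$ lie on $\mathcal M$, so $e=\sum_i\Pi_ie+o(\|e\|)$. Hence

$$\mathcal A_s(x,u)-\psi(u)=\sum_ib_{s,i}\Pi_ie+o(\|e\|).\tag{14}$$

Since no $b_{s,i}$ vanishes, this gives the lower bound on $\|e^{(k+1)}\|$ for small $W$ and $\mu$.

**Step 1: Counting words of the linearized process.** For $\pi\in[0,\infty)^d\setminus\{0\}$, put

$$L_{l,\nu}(\pi):=\sum_ia_{l,i}\,\rho_i(\nu)\,\pi_i .$$

Given a word $(s_0,\dots,s_{N-1})$, let $\nu^j$ count the occurrences of each label in $(s_0,\dots,s_{j-1})$. Call the word *admissible* if, for some $\pi$ and $s_{-1}$, the rule produces it from test signs with the following property: the sign of test $l$ at time $j$ equals that of $L_{l,\nu^j}(\pi)$ whenever this number is non-zero. Let $A_N$ be the number of admissible words.

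There are $O(N^{|\Sigma|})$ linear forms $L_{l,\nu}$ with $\sum_s\nu_s<N$. An arrangement of $n$ hyperplanes in $\mathbb R^d$ has $O(n^d)$ faces, so these forms have $O(N^{d|\Sigma|})$ sign vectors, zero signs included.

Fix $s_{-1}$ and the sign vector of some $\pi$. The next letter of an admissible word is then forced, unless $L_{l,\nu^j}(\pi)=0$ for some $l$. By Lemma 16, this happens $o(N)$ times along any word, uniformly in the word and in $\pi$. Therefore

$$A_N\le O(N^{d|\Sigma|})\,|\Sigma|^{1+o(N)}=\exp(o(N)).$$

Fix $N$ with $A_N\le\exp(\eta N)$.

**Step 2: Passing to the non-linear process.** We claim that, for small $W$, any $N$ consecutive labels of a run as in the theorem form an admissible word.

Otherwise, there are runs starting at points $(x_n,u_n)\to(x^*,u^*)$, with $x_n\in\mathcal M$ and $e_n:=x_n-\psi(u_n)\ne0$, that produce inadmissible words. Pass to a subsequence along which the word, the preceding label and all test signs are constant, and $e_n/\|e_n\|\to v$. Then $v$ is a unit vector in $T_{x^*}\mathcal M$. Put $\pi_i:=\|\Pi_iv\|^2$.

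By (14) and Assumption 2.2(ii), the value of test $l$ at time $j$, divided by $\|e_n\|^2$, tends to $L_{l,\nu^j}(\pi)$. Its sign therefore agrees with that of the limit whenever the limit is non-zero. So the word is admissible, a contradiction.

It follows that $\#\mathcal W_k\le A_N^{\lceil k/N\rceil}$, and hence $h\le\eta$. ∎

## C Proofs of Section 3

### C.1 Proof of Lemma 6

Put $\tilde g:=g(\cdot,u^*)+\langle\nabla_xf(x^*,u^*),\cdot\rangle$. The function $F(\cdot,u^*)-\tilde g$ has zero gradient at $x^*$, so its Riemannian Hessian there is $H$. Thus $G=\nabla^2_{\mathcal M}\tilde g(x^*)$. This is positive semi-definite because $x^*$ minimizes $\tilde g$.

At $u=u^*$, the objective defining $P_{\alpha g}$ is, up to a term independent of $z$,

$$\alpha\tilde g(z)+\tfrac12\|z-x^*\|^2-\langle w-w^*,z\rangle .$$

At $(z,w)=(x^*,w^*)$, its subdifferential is $\alpha\partial_xF(x^*,u^*)$ and its Riemannian Hessian is $I+\alpha G\succ0$. Section A.3, with $\theta=(w,u)$, shows that $P_{\alpha g}$ is locally $C^\infty$ with values in $\mathcal M$. Differentiating the stationarity equation on $\mathcal M$ gives the stated derivative.

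Minimizers of $F(\cdot,u^*)$ are fixed points of $\mathcal T_\alpha$, so those near $x^*$ lie on $\mathcal M$. On $\mathcal M$, the point $x^*$ is a strict local minimizer. The convex set of minimizers is therefore $\{x^*\}$. Applying Section A.3 to $F$ gives the remaining claims. ∎

### C.2 Proof of Lemma 7

Fix a regular parameter and suppress it. Let $k\ge1$, and let $\alpha$ be the first step accepted in update $k$. The optimality condition of the proximal step gives

$$g(z_1)+\langle\nabla f(x^{(k)}),z_1-x^{(k)}\rangle\le g(x^{(k)})-\alpha^{-1}\|z_1-x^{(k)}\|^2 .$$

Together with (7) and the restart test, this yields

$$F(x^{(k+1)})\le F(z_1)\le F(x^{(k)})-\frac c{\bar\alpha}\|\mathcal T_\alpha(x^{(k)})-x^{(k)}\|^2.\tag{15}$$

The level sets of $F$ are bounded, since $F$ is closed and convex with a unique minimizer. Only finitely many step sizes occur. So (15) shows that every cluster point is fixed by some $\mathcal T_\alpha$, and hence $x^{(k)}\to x^*$.

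By Lemma 6, $x^{(k)}\in\mathcal M$ for large $k$. On $\mathcal M$ near $x^*$, the gap $F(x)-F(x^*)$ is comparable to $\|x-x^*\|^2$. So is $\|\mathcal T_\alpha(x)-x\|^2$, because (6) shows that $I-D_x\mathcal T_\alpha=\alpha(I+\alpha G)^{-1}(H+G)$ is invertible on $T$. By (15), the gap decreases geometrically, and the iterates converge linearly. ∎

### C.3 Proof of Theorem 8

**(i)** Let $u^*$ be commuting and non-resonant. For a label $s=(j_0,\dots,j_{n-1})$, let $\mathcal A_s(x,u)$ be the point $z_n$ obtained from $z_{-1}=z_0=x$ with these prescribed steps. By Lemma 6, these maps are $C^\infty$ near $(x^*,u^*)$, take values in $\mathcal M$, and fix $\psi(u)$. Choose a small tube $V$ over a ball $U\ni u^*$. Then their derivatives of each order are bounded on $V$, and all proximal evaluations involved lie in the smooth region of Lemma 6.

For each $s$, let $\phi_s$ be the left side minus the right side of (7) at the last step of $s$, and put $\phi_s':=F(z_n,u)-F(z_{n-1},u)$ when $n\ge2$. The signs of these tests and the previous label determine the next label.

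Let $T_1,\dots,T_d$ be the joint eigenspaces of $(H,G)$. By (6), the linearizations of $z_i$ and $y_i$ act on each of them as the scalars $\hat z_i$ and $\hat y_i$. Taylor expansion of $f$ shows that $\phi_s$ has the form in Assumption 2.2(ii), with coefficients $a_s$. Since $\psi(u)$ is a critical point of $F(\cdot,u)|_{\mathcal M}$, we also have

$$F(z,u)-F(\psi(u),u)=\tfrac12\langle\Pi e,(H+G)\Pi e\rangle+o(\|e\|^2),\qquad e:=z-\psi(u),$$

as $(z,u)\to(x^*,u^*)$ with $z\in\mathcal M$. So $\phi_s'$ has the same form, with coefficients $a_s'$. Non-resonance gives Assumption 2.2(iii).

Fix $t,\eta>0$, and take $W$ and $\mu$ from Theorem 4. Shrink $U$ so that the graph of $\psi$ lies in the interior of $W$. By Lemma 7, each $u\in U$ has an index $K\ge1$ from which $(x^{(k)},u)$ stays in $W\cap(\mathcal M\times U)$. By Assumption 3.2,

$$x^{(K)}(u)=\xi(u),\qquad J^{(K)}(u)=D\xi(u),$$

where $\xi$ is one of countably many $C^\infty$ maps on open subsets of $U$. These maps are the compositions of the branches that the first $K$ updates can use. Group the parameters by $(K,\xi)$, and split each group into three parts.

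- If $\xi(u)=\psi(u)$ and $D\xi(u)=D\psi(u)$, then (3) shows that both sides of (9) vanish for $k\ge K$.
- If $\xi(u)=\psi(u)$ and $D\xi(u)\ne D\psi(u)$, then $u$ is a regular zero of some coordinate of $\xi-\psi$. Such points form a set of dimension at most $m-1$.
- If $\xi(u)\ne\psi(u)$, restart the clock at $K$ with initial map $\xi$. Theorem 4 gives $h\le\eta$ on this part, and Remark 3 applies. So Theorem 1 holds with $r=\infty$, $\chi\le\eta$, and $\omega_k=\|e^{(k)}\|$ for large $k$.

Hence the set of $u\in U$ with $\|J^{(k)}-D\psi\|>\exp(2tk)\|e^{(k)}\|$ for infinitely many $k$ has dimension at most $m-1+\eta/t$. Countably many such balls $U$ cover the commuting non-resonant parameters. Let $\eta\to0$, and then take the union over $t=1,\frac12,\frac13,\dots$.

**(ii)** Non-resonance consists of countably many conditions. Each asks that a rational function of $\bar\alpha$, with degree bounded independently of the eigenvalues, does not vanish. We first show that none of these functions is identically zero.

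Put $\theta:=\lambda+\kappa>0$ and $\gamma_i:=\gamma^{j_i}$. Then

$$\hat z_{i+1}-\hat z_i=\beta_i(\hat z_i-\hat z_{i-1})-\delta_i\hat y_i,\qquad\delta_i:=\frac{\bar\alpha\gamma_i\theta}{1+\bar\alpha\gamma_i\kappa}.$$

As $\bar\alpha\downarrow0$, all $\hat z_i$ and $\hat y_i$ tend to $1$. Both $(\hat z_{i+1}-\hat z_i)/\bar\alpha$ and $(\hat z_{i+1}-\hat y_i)/\bar\alpha$ have negative limits. Thus the numbers in (8) are non-zero for small $\bar\alpha$.

A non-empty product $B$ of factors $b_s$ is a polynomial in the variables $\delta_i$ of all its steps. Its coefficients do not depend on $(\lambda,\kappa)$, and it has the form $1-\sum_ic_i\delta_i+Q(\delta)+O(\|\delta\|^3)$, with $c_i\ge1$ and $Q$ a quadratic form. Therefore

$$B=1-\bar\alpha\theta\sum_ic_i\gamma_i+\bar\alpha^2\Big(\theta\kappa\sum_ic_i\gamma_i^2+\theta^2Q\big((\gamma_i)_i\big)\Big)+O(\bar\alpha^3).$$

The function $B^2$ determines $B$ near $\bar\alpha=0$. The linear coefficient then determines $\theta$, and the quadratic coefficient determines $\kappa$. So different joint eigenvalues give different functions $B^2$.

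Now fix one condition, and let $Z_{\bar\alpha}$ be the set of commuting parameters that violate it. Locally, $\Pi$, $H$ and $G$ are continuous in $u$. Thus $Z_{\bar\alpha}$ is the projection of a $\sigma$-compact set of parameters, joint eigenvalues and unit eigenvectors, and it is measurable.

By the preceding paragraphs, there is $n_0$ such that each $u$ belongs to $Z_{\bar\alpha}$ for at most $n_0$ values of $\bar\alpha$. For any ball $O$ and any finite set of such values,

$$\sum_{\bar\alpha}\operatorname{vol}(Z_{\bar\alpha}\cap O)\le n_0\operatorname{vol}(O).$$

Hence only countably many $Z_{\bar\alpha}$ have positive measure. Taking the union over all conditions proves (ii). ∎

### C.4 Proof of Theorem 11

Put $\theta:=2(1-c)\in(0,2)$ and $v:=(H+G)(x-u)$. A step of size $\alpha$ moves $x$ by $\Delta:=-\alpha(I+\alpha G)^{-1}v$ and replaces $v$ by $C_\alpha v$, where

$$C_\alpha:=(I-\alpha H)(I+\alpha G)^{-1}.$$

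The step passes (7) exactly when $\alpha\langle\Delta,H\Delta\rangle\le\theta\|\Delta\|^2$. This recursion for $v$ also makes sense for symmetric data near $H_0:=\operatorname{diag}(0,1)$ and $G=0$. At these base data, the slope $t:=v_2/v_1$ is multiplied by $1-\alpha$, and the test reads $(\alpha-\theta)t^2\le\theta$.

**Step 1: A periodic orbit.** We choose $a>2$ and an integer $p\ge2$ such that $\varphi(\alpha):=(1-\alpha)^p(1-\gamma\alpha)$ satisfies

$$\varphi(a)=1,\qquad\varphi'(a)\ne0,\qquad(a-1)^2(\gamma a-\theta)<a-\theta.\tag{16}$$

Take $a_1>2$ so close to $2$ that, on $(2,a_1]$, the last inequality holds and $1-\gamma a\ne0$. For large $p$ of suitable parity, $\varphi(a_1)>1$, whereas $|\varphi(2)|<1$. This gives $a\in(2,a_1)$ with $\varphi(a)=1$. Moreover,
$$\varphi'(a)=\frac p{a-1}+\frac\gamma{\gamma a-1}.$$
The second term is positive if $\gamma\ge1/2$, and bounded independently of $p$ if $\gamma<1/2$. So $\varphi'(a)>0$ for large $p$.

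Put $t_*:=\sqrt{\theta/(a-\theta)}$. At the base data, the step $a$ passes strictly for $|t|<t_*$ and fails strictly for $|t|>t_*$. By (16), the step $\gamma a$ passes strictly for $|t|\le(a-1)t_*$.

Start at $t_*$ with $\bar\alpha=a$, and consider both outcomes of the first test. Since $|1-\gamma a|=(a-1)^{-p}$, the next $p+1$ steps are $(a,\gamma a,a,\dots,a)$ after acceptance and $(\gamma a,a,\dots,a)$ after rejection. All tests other than the first are strict.

By continuity, there are an interval $S=[t_*-2\delta,t_*+2\delta]\subset(0,\infty)$ and an open neighbourhood $\mathcal O$ of $(H_0,0,a)$ with the following property. For data in $\mathcal O$ and a slope in $S$, the next $p+1$ steps multiply $v$ by one of

$$M_+:=C_{\bar\alpha}^{p-1}C_{\gamma\bar\alpha}C_{\bar\alpha},\qquad M_-:=C_{\bar\alpha}^pC_{\gamma\bar\alpha}.$$

After shrinking $\mathcal O$, the factor is $M_+$ for $t\le t_*-\delta$ and $M_-$ for $t\ge t_*+\delta$.

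We will find data in $\mathcal O$ that satisfy the following open condition:

> $(*)$ $M_+$ increases every slope in $S$ by an amount in $(0,\delta)$, $M_-$ decreases every slope in $S$ by an amount in $(0,\delta)$, and $\det M_\pm>1$.

Under $(*)$, a slope in $S$ returns to $S$ after every $p+1$ steps.

**Step 2: A non-commuting perturbation.** Take

$$H=H_0,\qquad G=\varepsilon G_1,\qquad G_1:=\begin{pmatrix}\eta^2&\eta\\\eta&1\end{pmatrix},\qquad\bar\alpha=a+\varepsilon\zeta .$$

Since $\varphi(a)=1$, we have $M_\pm=I+\varepsilon K^\pm+O(\varepsilon^2)$. Write $(s_0,\dots,s_p):=(\gamma a,a,\dots,a)$, $\pi_j:=\prod_{i<j}(1-s_i)$ and $P_j:=\operatorname{diag}(1,\pi_j)$. The product rule gives

$$K^-=\operatorname{diag}\big(0,\zeta\varphi'(a)\big)-\sum_{j=0}^ps_jP_j^{-1}G_1P_j .$$

We have $\sum_js_j\pi_j=\pi_0-\pi_{p+1}=0$. Also, $\pi_j=(1-a)^{j-1-p}$ for $j\ge1$, so

$$B:=\sum_{j=0}^p\frac{s_j}{\pi_j}=\gamma a+a\sum_{i=1}^p(1-a)^i=\frac{\gamma(1-\gamma)a^2}{1-\gamma a}\ne0 .$$

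Put $A:=(p+\gamma)a$. Given $\eta$, we choose $\zeta$ so that $K^-_{22}=2A\eta^2$, which is possible by (16). Since $M_+=C_{\bar\alpha}^{-1}M_-C_{\bar\alpha}$, we obtain

$$K^-=\begin{pmatrix}-A\eta^2&0\\-\eta B&2A\eta^2\end{pmatrix},\qquad K^+=\begin{pmatrix}-A\eta^2&0\\\eta B/(a-1)&2A\eta^2\end{pmatrix}.$$

Thus $\det M_\pm=1+\varepsilon A\eta^2+O(\varepsilon^2)$. Uniformly for $t\in S$, the matrix $M_\pm$ changes the slope by

$$\varepsilon\big(K_{21}^\pm+3A\eta^2t\big)+O(\varepsilon^2).$$

Choose $\eta$ with $\eta B>0$, so small that $3A\eta^2t<\eta B$ on $S$. For small $\varepsilon>0$, the data then lie in $\mathcal O$ and satisfy $(*)$. Since $H_0$ and $\varepsilon G_1$ are positive semi-definite, $(*)$ also holds on a non-empty open subset of $\mathcal O$ with $H,G\succ0$.

**Step 3: Divergence.** Fix such data. Consider the open cone of parameters for which $v^{(0)}=-(H+G)u$ has its slope in the interior of $S$. The matrix $I-J^{(k)}$ is conjugate, through $H+G$, to the product of the first $k$ matrices $C_\alpha$ of the run. Each block of $p+1$ steps contributes the determinant $\det M_+=\det M_->1$, and each individual factor is invertible. Hence

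$$\|I-J^{(k)}\|\ge|\det(I-J^{(k)})|^{1/2}$$

grows exponentially.

Finally, only the first test of a block can hold with equality. Given the preceding labels, that test is a non-zero quadratic form in $u$, so it vanishes on at most two lines. Outside countably many lines, every finite label sequence is therefore locally constant, and $J^{(k)}=Dx^{(k)}$. ∎
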